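# The Minimax Convergence Rate of Bounded-Memory Distributed PageRank over Lossy Channels, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distributed PageRank computation is considered when each page keeps $S$ bits between synchronous rounds and packets are lost, without link-level acknowledgment, according to a known Markov chain with positive transition probabilities. Fix the damping factor and the channel, and let $S\ge C\ln(2n/\varepsilon)$. The least number of rounds giving expected $\ell_1$ error $\varepsilon$ on all webs with $n$ pages and in-degrees at most $d$ is shown to be $1+\min\{d/S,\,1/(\varepsilon\sqrt S)\}$, within a factor $O(\ln^3(2n/\varepsilon))$. The upper bound combines exact summation of large contributions with stochastic approximation (SA) for the others. The lower bound covers nonlinear and randomized algorithms. It follows from a theorem showing that this combination is nearly optimal for every weighted sum of bits.

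**Index Terms**—Distributed PageRank algorithm, stochastic approximation, packet loss, memory, minimax convergence rate.

## I. INTRODUCTION

The PageRank algorithm [1] ranks web pages by their link structure. Because the web is large, one would like the pages to compute their own scores, using little storage and tolerating lost messages.

Consider a directed graph with $n\ge2$ pages. Let $\mathcal N_i$ be the set of inlinks of page $i$, and let $n_j\ge1$ be the number of outlinks of page $j$. Self-links are allowed. Set $H_{ij}=1/n_j$ for $j\in\mathcal N_i$ and $H_{ij}=0$ otherwise. For a damping factor $\alpha\in(0,1)$, the PageRank vector is the probability vector satisfying

$$x^*=(1-\alpha)Hx^*+\frac{\alpha}{n}\mathbf 1_n. \tag{1}$$

Ishii and Tempo [2] compute $x^*$ by randomized updates and time averaging, with mean-square error $O(1/k)$ after $k$ steps. Almost sure rates of every order below $1/2$ are proved in [3]. Lei and Chen [4] show that SA with gain $1/k$, which stores one number per page, remains strongly consistent over a Markov channel. They remark that the light iteration is paid for by slow convergence, and they leave the rate open.

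Exponentially convergent algorithms are known when transmitted values arrive [5], [6]. Undetected losses change the situation. In the related problem of average consensus, they make push-sum converge to a wrong value [7]. The remedy in [8], [9] stores a running sum for every in-neighbor, which is costly at a popular page. The lower bound of [10] concerns smooth averaging rules with a one-number state and does not address packet loss.

This raises the question behind the remark in [4]: how fast can *any* algorithm with little memory converge over a lossy channel? In this note we answer it, up to logarithmic factors, under Conditions A1 and A2 below. For $S\ge C\ln(2n/\varepsilon)$, the optimal number of rounds $k^*$ satisfies

$$c\,\Phi\le k^*\le C\,\Phi\ln^3\frac{2n}{\varepsilon},\qquad \Phi=1+\min\Big\{\frac dS,\ \frac1{\varepsilon\sqrt S}\Big\}. \tag{2}$$

Thus, with logarithmic memory and large in-degrees, about $1/\varepsilon$ rounds are necessary and sufficient. The $1/\varepsilon^2$ rounds of time averaging can be improved quadratically, but exponential convergence at a degree-independent rate is impossible.

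The main work is the lower bound. Its closest relatives are the communication lower bounds for Gap-Hamming and gap-majority problems [11]–[14]. Here the $k$ rounds act as $k$ parties holding erased copies of the *same* string. A group of $C\ln d$ parties knows that string with high probability, so splitting the rounds into two large groups gives a trivial problem. We give a direct multiparty proof.

Section II states the model. Section III gives the algorithm, and Section IV proves the lower bound. Two analytical examples appear in Section V, and Section VI concludes.

## II. CHANNELS AND MEMORY

Let $\mu_{ji}(t)=1$ if a packet sent from $j$ to $i$ in round $t$ arrives, and let $\mu_{ji}(t)=0$ otherwise. We impose the following conditions.

**A1:** Each $\{\mu_{ji}(t)\}$ is a stationary Markov chain on $\{0,1\}$. All chains have the same transition matrix $R$, whose smallest entry is $\nu>0$. Either all links are independent, or the outlinks of each page share one chain and different pages are independent. We write $p=\mathbb P\{\mu_{ji}(t)=1\}$.

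**A2:** Each page holds a state of $S$ bits. In each round it sends on each outlink a packet determined by its state. It then computes a new state from the old state and the packets received. Its estimate $\hat x_i$ is determined by its final state. These maps are arbitrary. They may depend on the round number, the problem parameters (including $R$), the page's index, its lists of inlinks and outlinks, and a shared random string independent of the channels.

For $2\le d\le n$ and $0<\varepsilon<1$, let $k^*$ be the least $k\ge1$ for which some $k$-round algorithm achieves $\mathbb E\|\hat x-x^*\|_1\le\varepsilon$ on every web with $n$ pages and $\max_i|\mathcal N_i|\le d$. Positive constants $c,C$ depend only on $\alpha$ and $R$ and may change from line to line.

*Remark 2.1:* A2 does not limit packet length or computation within a round. The lower bound also survives if pages can read all their earlier states, and can reliably send packets determined by those states backwards along links.

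A2 does exclude acknowledging a packet whose arrival has not been recorded in the state. The column-stochastic updates in [4] let a page retain a value that it failed to deliver, which presupposes such feedback. As in [8], we do not assume it.

## III. DISTRIBUTED ALGORITHM BASED ON SELECTION AND SA

We first describe how one page estimates $y=\sum_{j\in\mathcal N_i}v_j$, where $v_j\ge0$. Fix positive integers $s,h,\ell$. Each inlink $j$ repeats the packet $(v_j,j)$ for $2h\ell$ rounds. Packets are ordered lexicographically. The page keeps an accumulator, initially zero, and a cursor, initially $+\infty$.

**S1 (selection):** Run $h$ windows of $\ell$ rounds. During a window, keep a list of the $s$ largest distinct received packets lying strictly below the cursor. At its end, add their values to the accumulator, move the cursor to the smallest listed packet if there is one, and clear the list.

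**S2 (SA):** Let $U(t)$ be the total value of the packets below the cursor received in the $t$th remaining round. Starting from $z(1)=0$, compute

$$z(t+1)=z(t)+\frac1t\Big(\frac{U(t)}p-z(t)\Big),\qquad t=1,\dots,h\ell. \tag{3}$$

The output $\hat y$ is the accumulator plus $z(h\ell+1)$. Recursion (3) is implemented exactly by storing $\sum_tU(t)$.

Selection by repeated passes goes back to [15]. Separating large entries from an $\ell_2$ tail is familiar from sketching [16].

*Lemma 3.1:* Assume A1, and let $v_{(1)}\ge v_{(2)}\ge\cdots$ be the values of at most $d$ inlinks. Conditionally on everything preceding S1,

$$\mathbb E|\hat y-y|\le\frac{1}{2p\sqrt{\nu h\ell}}\Big(\sum_{j>hs}v_{(j)}^2\Big)^{1/2}+\frac{(dh+1)(1-\nu)^\ell}{p}\,y. \tag{4}$$

*Proof:* Let $\tilde y$ be the exact sum of the $hs$ largest packets plus the result of applying (3) to the others. If every inlink is heard in every window, then $\hat y=\tilde y$. This fails with probability at most $dh(1-\nu)^\ell$, and both quantities lie in $[0,y/p]$.

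Put $\varrho=|R_{11}-R_{01}|\le1-2\nu$. During S2, each conditional delivery probability is within $\varrho^\ell$ of $p$. So the bias of $\tilde y$ is at most $(1-\nu)^\ell y/p$.

The covariance of one chain at lag $t$ is at most $\varrho^t/4$ in absolute value. Its average over $h\ell$ rounds therefore has variance at most $1/(4\nu h\ell)$. Independence of the inlinks gives (4). ∎

Let $\lfloor\cdot\rfloor_\Delta$ denote rounding down to a multiple of $\Delta$. The PageRank algorithm starts from $x(0)=0$. In phase $l$, all pages run S1 and S2 with $v_j=\lfloor x_j(l)/n_j\rfloor_\Delta$ and then set

$$x_i(l+1)=\big\lfloor\min\{1,(1-\alpha)\hat y_i+\alpha/n\}\big\rfloor_\Delta. \tag{5}$$

*Theorem 3.2:* Assume A1 and let $\Lambda=\ln(2n/\varepsilon)$. If $S\ge C\Lambda$, the parameters can be chosen so that (5) satisfies A2 and reaches expected $\ell_1$ error at most $\varepsilon$ within

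$$C\ln\frac2\varepsilon\,\Big(\Lambda+\min\Big\{\frac{\Lambda^2d}{S},\frac{\Lambda}{\varepsilon\sqrt S}\Big\}\Big) \tag{6}$$

rounds on every web with $n$ pages and in-degrees at most $d$.

*Proof:* Take

$$\Delta=\frac{\alpha\varepsilon}{16n^2},\qquad \ell=\Big\lceil\frac1\nu\ln\frac{32n^2}{p\alpha\varepsilon}\Big\rceil,\qquad h=\Big\lceil\min\Big\{\frac ds,\frac{8}{p\alpha\varepsilon\sqrt{\nu\ell s}}\Big\}\Big\rceil .$$

A page stores $O(s)$ integers of $O(\Lambda)$ bits each, so we may take $s\ge\max\{1,cS/\Lambda\}$.

The sum of squares in (4) is at most $y^2/(hs)$, and it vanishes if $hs\ge d$. Since $h\le d\le n$, each term in (4) is at most $\alpha\varepsilon y/16$.

Let $e_l=\mathbb E\|x(l)-x^*\|_1$. Rounding costs at most $2n^2\Delta$ per phase, and $\sum_iy_i\le\|x(l)\|_1$. Hence

$$e_{l+1}\le(1-\alpha)e_l+\frac{\alpha\varepsilon}8(1+e_l)+2n^2\Delta\le\Big(1-\frac\alpha2\Big)e_l+\frac{\alpha\varepsilon}4 .$$

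As $e_0=1$, we get $e_J\le\varepsilon$ for $J=\lceil(2/\alpha)\ln(2/\varepsilon)\rceil$. The number of rounds is $2h\ell J$, which is bounded by (6). ∎

*Remark 3.3:* This algorithm is deterministic and processes packets one at a time. Its packets have $O(\Lambda)$ bits, and pages need not know their inlinks.

## IV. THE LOWER BOUND

Consider one receiver with $d$ inlinks and known weights $w_1\ge\cdots\ge w_d>0$. The inlinks hold a uniformly random $b\in\{-1,1\}^d$. In round $t$ the receiver sees $Y(t)=(b_i\mu_i(t))_{i\le d}$, where the $\mu_i$ are independent chains as in A1, independent of $b$. It writes a record

$$m_t=F_t(m_1,\dots,m_{t-1},Y(t))\in\{0,1\}^S. \tag{7}$$

From $m_1,\dots,m_k$ it forms an estimate $\hat\sigma$ of $\sigma=\sum_iw_ib_i$. All maps may use randomness independent of $b$ and these chains. Define

$$\omega(N)=\Big(\sum_{i>N}w_i^2\Big)^{1/2}.$$

*Theorem 4.1:* There are an integer $C_0$ and a constant $c_0>0$, depending only on $R$, such that for all $d,k,S\ge1$, all weights, and every receiver (7),

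$$\mathbb P\Big\{|\hat\sigma-\sigma|\ge c_0\frac{\omega(C_0kS)}{\sqrt k}\Big\}\ge\frac12 . \tag{8}$$

The proof is a discrete argument of van Trees type [17], with a score built from the effect of silencing one inlink. We borrow three further ideas: charging information to coordinates [18], weakening correlations by revealing random coordinates [19], [20], and bounding a logarithmic Hessian through a covariance matrix [21]. The difficulty is that the natural score can have variance exponential in $k$. It must be truncated without losing the cancellation between inlinks.

### A. Reduction to Memoryless Losses

*Lemma 4.2:* There is $q\in(0,1)$, depending only on $R$, such that $(\mu(t))_{t\le k}$ has the law of $(\mu'(t)\beta(t))_{t\le k}$. Here $\mu'$ is a binary process, and the $\beta(t)$ are i.i.d. binary variables, independent of $\mu'$, with $\mathbb P\{\beta(t)=0\}=q$.

*Proof:* Put $\theta=\nu^2/8$ and $q=\theta/(1+\theta)$. Erasure with probability $q$ is inverted by a signed kernel. This kernel fixes $0$, sends $1$ to $1$ with weight $1+\theta$, and sends $1$ to $0$ with weight $-\theta$. Apply it to each coordinate of the law of $\mu$. It suffices to show that the resulting signed measure, of mass one, is nonnegative.

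By the forward recursion for hidden Markov chains, the weight of a string is a product of successive factors. The factor is $(1+\theta)\pi_t$ for a one and $1-(1+\theta)\pi_t$ for a zero. Here $\pi_1=p$, and $\pi_{t+1}=R_{11}$ after a one, while after a zero

$$\pi_{t+1}=R_{01}-(R_{11}-R_{01})\frac{\theta\pi_t}{1-(1+\theta)\pi_t}.$$

If $\pi_t\in[\nu/2,1-\nu/2]$, the denominator is at least $\nu/4$ and the fraction is at most $\nu/2$. Since $p,R_{01},R_{11}\in[\nu,1-\nu]$, induction keeps $\pi_t$ in that interval. All factors are therefore positive. ∎

Condition on the processes $\mu_i'$ and on the receiver's randomness, and absorb them into the maps. It remains to treat deterministic receivers with $Y_i(t)=b_i\beta_i(t)$. Until Theorem 4.1 is proved, constants $c,C$ depend only on $q$.

### B. Likelihood Ratios

Let $N=C_0kS$, where $C_0\ge2$ will be chosen last. We may assume $N<d$, since otherwise (8) is trivial. Choose $\tau>0$ so that

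$$a_i=\min\{1,w_i/\tau\}\quad\text{satisfy}\quad\sum_ia_i^2=N.$$

At most $N$ weights are as large as $\tau$, so

$$\tau\sqrt N\ge\omega(N). \tag{9}$$

We enlarge the record. Independently in each round, draw $\gamma$ uniformly from $[0,S/N]$, and put each index into a set $Q_t$ independently with probability $\gamma$. Let

$$Z_t=\big(m_t,\ Q_t,\ Y(t)|_{Q_t}\big),\qquad Z=(Z_1,\dots,Z_k).$$

For $z\in\{-1,0,1\}^d$, let $P_z$ and $E_z$ refer to the law of this process with $b$ replaced by $z$. Let $g_t(z)$ be the conditional probability of $Z_t$ given the past, which $F_t$ defines for every past. The symbols $\mathbb P$ and $\mathbb E$ include averaging over $b$.

Write $b^i$ for $b$ with its $i$th entry set to zero. Define $b^{ij}$ likewise for $i\ne j$. Set $\xi_i(t)=q^{-1}\mathbf 1\{\beta_i(t)=0\}$. Silencing an inlink in a round is the same as conditioning on its erasure. Therefore

$$\begin{aligned}
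r_i(t)&:=\frac{g_t(b^i)}{g_t(b)}=E_b[\xi_i(t)\mid Z_1,\dots,Z_t],\\
r_{ij}(t)&:=\frac{g_t(b^{ij})}{g_t(b)}=E_b[\xi_i(t)\xi_j(t)\mid Z_1,\dots,Z_t].
\end{aligned} \tag{10}$$

In particular, $r_i\le1/q$ and $r_{ij}\le r_i/q$. The products

$$L_i(t)=\prod_{l\le t}r_i(l),\qquad L_{ij}(t)=\prod_{l\le t}r_{ij}(l)$$

are the densities of $P_{b^i}$ and $P_{b^{ij}}$ with respect to $P_b$ on the first $t$ records. The same holds at stopping times. We omit the argument of $L$ when $t=k$. Finally, put

$$\psi_{ij}=r_{ij}-r_ir_j,\qquad \eta_{ij}=\big(\sqrt{r_{ij}}-\sqrt{r_ir_j}\big)^2 .$$

*Lemma 4.3:* Fix $b$ and a round, and let $E'$ denote $E_b$ conditioned on the preceding records. In that round,

$$\sum_ia_i^2E'(r_i-1)^2\le CS, \tag{11}$$

$$\sum_{i\ne j}E'(\psi_{ij}^2+\eta_{ij})\le CN, \tag{12}$$

$$\sum_{i\ne j}a_ia_j(E'\psi_{ij})^2\le CS. \tag{13}$$

*Proof:* Under this conditioning, the current record $m$ is a function of the independent bits $\beta_i$. For a fixed set $Q$, the mutual information $I(m;\beta_Q)$, in nats, lies in $[0,S]$. Let $f(\gamma)$ be its average when $Q$ is sampled at rate $\gamma$. Differentiating this polynomial and using the chain rule and independence gives

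$$f'(\gamma)=\sum_iE_Q\,I(\beta_i;m,\beta_{Q\setminus\{i\}}),$$

$$f''(\gamma)=\sum_{i\ne j}E_Q\,I(\beta_i;\beta_j\mid m,\beta_{Q\setminus\{i,j\}}).$$

So $f$ is nondecreasing and convex, and $0\le f'\le2S$ on $[0,1/2]$. The average of $f''$ over $[0,S/N]$ is then at most $2N$.

By Pinsker's inequality, indices outside $Q$ contribute at most $Cf'(\gamma)\le CS$ to (11). Indices inside $Q$ contribute at most $q^{-2}(S/N)\sum_ia_i^2=q^{-2}S$.

If $i$ or $j$ lies in $Q$, then $\psi_{ij}=\eta_{ij}=0$. Otherwise, $q^2\eta_{ij}$ is one term of the squared Hellinger distance between the conditional law of $(\beta_i,\beta_j)$ and the product of its marginals. That squared distance is at most the relative entropy. Since also $\psi_{ij}^2\le4q^{-2}\eta_{ij}$, the bound on the average of $f''$ gives (12).

Let $V$ be the covariance matrix of $(r_i)_i$ under $E'$. By (10), $E'\psi_{ij}=-V_{ij}$ and $0\preceq V\preceq\operatorname{Cov}(\xi)\preceq q^{-1}I$. Hence

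$$\sum_{i,j}a_ia_jV_{ij}^2\le\sum_ia_i^2(V^2)_{ii}\le q^{-1}\sum_ia_i^2V_{ii},$$

and (13) follows from (11). ∎

For a sequence $y$, define the seminorms

$$\|y\|_{[t]}=\max_{l\le t}|y(1)+\cdots+y(l)|+\Big(\sum_{l\le t}y(l)^2\Big)^{1/2},\qquad\|y\|_{[0]}=0 .$$

The value is $\infty$ if one of these entries is infinite or undefined. The seminorms increase with $t$, and $\|y\|_{[t]}\le\|y\|_{[t-1]}+2|y(t)|$. By Cauchy–Schwarz,

$$|z(l)|\le|y(l)y'(l)|\ \text{ for } l\le t\quad\Longrightarrow\quad\|z\|_{[t]}\le2\|y\|_{[t]}\|y'\|_{[t]}. \tag{14}$$

Set

$$B_{ij}=\|\psi_{ij}\|_{[k]},\qquad \Gamma_{ij}(b)=E_b\Big[B_{ij}^2+\sum_t\eta_{ij}(t)\Big].$$

Split $\psi_{ij}$ into martingale differences and conditional means. Apply Doob's inequality and (12) to the former, and Cauchy–Schwarz and (13) to the latter. For every $b$ this gives

$$\sum_{i\ne j}a_ia_j\Gamma_{ij}(b)\le C(kN+k^2S)\le CkN. \tag{15}$$

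Next define

$$\lambda_i=\ln r_i,\qquad\kappa_{ij}=\ln r_{ij}-\lambda_i-\lambda_j .$$

When $i\ne j$ are fixed, we drop the double subscript from $\kappa,\psi,\eta,B$. Let $T(b)$ be the first $t\le k$ at which

$$\|\kappa\|_{[t]}>1\quad\text{or}\quad\max\{\|\lambda_i\|_{[t]},\|\lambda_j\|_{[t]}\}>4, \tag{16}$$

with $T(b)=k$ if there is none. Put $D(b)=\min\{1,\|\kappa\|_{[T(b)]}\}$.

*Lemma 4.4:* If neither inequality in (16) holds at time $t$, then $\|\kappa\|_{[t]}\le CB$. Moreover,

$$E_{b^{ij}}D(b)^2\le C\,\Gamma_{ij}(b). \tag{17}$$

*Proof:* We have $\psi=e^{\lambda_i+\lambda_j}(e^\kappa-1)$. If neither inequality holds at time $t$, these exponents are bounded up to time $t$. Entrywise, then,

$$|\kappa|\le C|\psi|,\qquad|\kappa-\psi|\le C|\psi|\,(|\kappa|+|\lambda_i|+|\lambda_j|).$$

The first assertion follows from (14).

For the second, write $T=T(b)$ and note that

$$D\le\|\kappa\|_{[T-1]}+2\min\{1,|\kappa(T)|\}.$$

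Also $L_{ij}(T-1)\le e^9$ and $L_{ij}(T)\le e^9/q^2$. Changing measure at time $T$ and using the first assertion gives $E_{b^{ij}}\|\kappa\|_{[T-1]}^2\le CE_bB^2$.

Whenever $r_{ij}>0$,

$$r_{ij}\min\{1,\kappa^2\}\le Cr_{ij}(1-e^{-\kappa/2})^2=C\eta .$$

The same change of measure therefore gives $E_{b^{ij}}\min\{1,\kappa(T)^2\}\le CE_b\sum_t\eta(t)$. ∎

### C. A Truncated Score

Regard $A_i(b)=\|\lambda_i\|_{[k]}$ as a function of $b$ and $Z$. Let $\bar b$ be $b$ with its $i$th sign reversed, and let $\chi(x)=\min\{1,\max\{0,2-x\}\}$. Define

$$u_i=\chi(A_i(b))\,\chi(A_i(\bar b)),\qquad W=\sum_ia_ib_iu_iL_i .$$

For fixed $Z$, the cutoff $u_i$ does not depend on $b_i$. If $u_i>0$, then $L_i$ and all $r_i(t)$ lie in $[e^{-2},e^2]$. If $u_i=1$, then $L_i\ge e^{-1}$.

For a function $\varphi$ of $(b,Z)$, write $\partial_i\varphi=\frac12(\varphi|_{b_i=1}-\varphi|_{b_i=-1})$, with $Z$ held fixed.

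*Lemma 4.5:* We have

$$\sum_ia_i^2\,\mathbb P\{u_i<1\}\le CkS,\qquad \mathbb EW^2\le CkN. \tag{18}$$

*Proof:* If $\|r_i-1\|_{[k]}\le1/2$, then $|\lambda_i-(r_i-1)|\le(r_i-1)^2$ entrywise, so $A_i(b)\le1$ by (14). The variables $r_i(t)-1$ are martingale differences under $P_b$. Thus

$$P_b\{A_i(b)>1\}\le C\sum_tE_b(r_i(t)-1)^2 .$$

At the first time that $\|\lambda_i\|_{[t]}>1$, the density $L_i(t)$ is at most $e/q$. Apply this to $\bar b$, which has the same silenced version $b^i$:

$$P_b\{A_i(b)\le1,\ A_i(\bar b)>1\}\le eP_{b^i}\{A_i(\bar b)>1\}\le\frac{e^2}qP_{\bar b}\{A_i(\bar b)>1\}.$$

Averaging over $b$ and using (11) proves the first bound.

The diagonal terms of $W^2$ total at most $e^4N$. For $i\ne j$, we split $L_iL_j=L_{ij}+(L_iL_j-L_{ij})$ and proceed in three steps.

*Step 1: The term containing $L_{ij}$.* Fix all coordinates other than $i,j$, and call the four remaining choices of $b$ corners. They share the same $b^{ij}$. Since $u_i$ is free of $b_i$ and $u_j$ is free of $b_j$,

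$$\frac14\sum_{\text{corners}}E_b[b_ib_ju_iu_jL_{ij}]=E_{b^{ij}}[\partial_ju_i\,\partial_iu_j]. \tag{19}$$

Under $P_{b^{ij}}$, the logarithms $\lambda_i,\lambda_j,\kappa$ are almost surely finite at all four corners. Let $K_t$ be the largest value of $\|\kappa\|_{[t]}$ among the corners. The quantity

$$\lambda_i(t)+\kappa(t)=\ln\frac{g_t(b^{ij})}{g_t(b^j)}$$

does not depend on $b_j$. So reversing $b_j$ changes $\|\lambda_i\|_{[t]}$ by at most $2K_t$. The same is true with $i$ and $j$ exchanged. Consequently,

$$|\partial_ju_i\,\partial_iu_j|\le4\min\{1,K_k\}^2 .$$

Suppose the left side is nonzero. Then $u_i>0$ for some value of $b_j$, and $u_j>0$ for some value of $b_i$. It follows that at every corner and every time, both $\|\lambda_i\|_{[t]}$ and $\|\lambda_j\|_{[t]}$ are at most $2+2K_t$. No corner can therefore satisfy (16) before $K_t$ exceeds $1$. Hence

$$\min\{1,K_k\}\le\max_{\text{corners}}D(b).$$

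By (17) and (19),

$$\big|\mathbb E[b_ib_ju_iu_jL_{ij}]\big|\le C\,\mathbb E\Gamma_{ij}(b). \tag{20}$$

*Step 2: Linearization of $L_iL_j-L_{ij}$.* Work on the event $u_iu_j>0$. Put $y(t)=\psi(t)/(r_i(t)r_j(t))=e^{\kappa(t)}-1$ and write

$$L_iL_j-L_{ij}=-L_iL_j\sum_ty(t)+\Theta_{ij}. \tag{21}$$

If $\|\kappa\|_{[k]}\le1$, expand $L_{ij}=L_iL_j\exp\sum_t\kappa(t)$. Lemma 4.4 gives $|\Theta_{ij}|\le C\|\kappa\|_{[k]}^2\le CB^2$.

Now suppose $\|\kappa\|_{[k]}>1$. The second inequality in (16) never holds on our event, so $\|\kappa\|_{[T]}>1$ and $D=1$. Either $\|\kappa\|_{[T-1]}\ge1/2$ or $|\kappa(T)|\ge1/4$. In the first case $B\ge c$ by Lemma 4.4. In the second case $B\ge|\psi(T)|\ge e^{-4}(1-e^{-1/4})$.

Moreover, $|y-\psi|\le C|\psi|(|\lambda_i|+|\lambda_j|)$ entrywise, so $|\sum_ty(t)|\le CB$ by (14). Since $B\ge c$ and $D=1$, we obtain

$$|\Theta_{ij}|\le C(1+B)+L_{ij}\le CB^2+L_{ij}D^2 .$$

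Combining the two ranges of $\|\kappa\|_{[k]}$ and using (17) yields

$$E_b[u_iu_j|\Theta_{ij}|]\le C\,\Gamma_{ij}(b). \tag{22}$$

*Step 3: The linear term.* Fix $t$. Set $\zeta_i=a_ib_iu_iL_i/r_i(t)$, with $\zeta_i=0$ when $u_i=0$. Then $|\zeta_i|\le e^4a_i$.

By (10), the $\psi_{ij}(t)$ are the off-diagonal entries of a conditional covariance matrix. This matrix is positive semidefinite, and its diagonal entries are at most $q^{-2}$. Therefore

$$-\sum_{i\ne j}\zeta_i\zeta_j\psi_{ij}(t)\le q^{-2}\sum_i\zeta_i^2\le CN. \tag{23}$$

This holds on every sample path, so the dependence of $\zeta_i$ on later rounds is harmless.

Summing (23) over $t$ bounds the total contribution of the linear terms in (21) by $CkN$. Multiplying (20) and (22) by $a_ia_j$ and summing bounds the other terms by $CkN$, in view of (15). ∎

*Proof of Theorem 4.1:* For $\rho>0$, let $\varphi(b,Z)$ be $\sigma-\hat\sigma$ clipped to the interval $[-\rho-2\tau,\rho+2\tau]$. Then $\partial_i\varphi\ge0$ everywhere. On the event $|\hat\sigma-\sigma|\le\rho$, we have $\partial_i\varphi\ge\min\{w_i,\tau\}=\tau a_i$.

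With the other coordinates fixed,

$$\frac12\sum_{b_i=\pm1}E_b[b_iu_iL_i\varphi]=E_{b^i}[u_i\,\partial_i\varphi]=\frac12\sum_{b_i=\pm1}E_b[u_iL_i\,\partial_i\varphi].$$

The first bound in (18) now gives

$$\mathbb E[W\varphi]=\sum_ia_i\,\mathbb E[u_iL_i\,\partial_i\varphi]\ge\frac\tau e\Big(N\,\mathbb P\{|\hat\sigma-\sigma|\le\rho\}-CkS\Big).$$

The second gives $\mathbb E[W\varphi]\le C(\rho+2\tau)\sqrt{kN}$. Take $\rho=c_0\tau\sqrt{N/k}$ and recall that $N=C_0kS$. Then

$$\mathbb P\{|\hat\sigma-\sigma|\le\rho\}\le C\big(C_0^{-1}+C_0^{-1/2}+c_0\big),$$

where $C$ does not depend on $C_0$ or $c_0$. The right side is at most $1/2$ for large $C_0$ and small $c_0$. Together with (9), this proves (8). ∎

### D. Application to PageRank

*Theorem 4.6:* Assume A1 and A2, and let $5C_0kS\le d\le n$. For every $k$-round algorithm there is a web with $n$ pages and in-degrees at most $d$ on which

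$$\mathbb E\|\hat x-x^*\|_1\ge\frac{c}{k\sqrt S}. \tag{24}$$

Consequently, (2) holds whenever $S\ge C\ln(2n/\varepsilon)$.

*Proof:* Let $N=C_0kS$. Build a component with one hub, $2N$ relays, and $2N$ sources, each page having exactly one outlink. The hub links to itself, and every relay links to the hub. Source $i$ links to relay $i$ if $b_i=1$, and to itself if $b_i=-1$.

By (1), relay $i$ has score $\frac\alpha n\big(1+(1-\alpha)\frac{1+b_i}2\big)$. The hub therefore has score

$$\frac1n\Big(1+2N(1-\alpha)+N(1-\alpha)^2\Big)+\frac{(1-\alpha)^2}{2n}\sum_{i=1}^{2N}b_i . \tag{25}$$

Take $\lfloor n/(4N+1)\rfloor\ge n/(10N)$ disjoint components with independent uniform signs. Give each remaining page a self-link. All in-degrees are at most $d$.

Consider one hub. Fix the shared random string and the channel processes of all potential links, except those from its relays to it. The hub's local data do not depend on $b$. The packet sent by relay $i$ in round $t$ is determined by $b_i$ and the hub's earlier states, even with the extra powers of Remark 2.1. Hence the hub's states form a record of the form (7).

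Apply Theorem 4.1 with $2N$ unit weights, for which $\omega(N)=\sqrt N$. By (25), the hub's expected error is at least $(c/n)\sqrt{N/k}$. Summing over the hubs gives at least $c/\sqrt{Nk}$ on average over the signs. Some choice of signs therefore satisfies (24).

It follows that an algorithm with error at most $\varepsilon$ has either $k>d/(5C_0S)$ or $k\ge c/(\varepsilon\sqrt S)$. This is the lower bound in (2). Theorem 3.2 gives the upper bound. ∎

*Remark 4.7:* Theorem 4.1 is nearly attained for every weight profile. Normalize $w_1\le1$, fix $\delta\in(0,1)$, and suppose $k,S\ge C\Lambda'$, where $\Lambda'=\ln(2dk/\delta)$. Apply Lemma 3.1 to the values $w_j(1+b_j)/2$, rounded down to multiples of $\delta/(4d)$. Take $\ell$ a sufficiently large multiple of $\Lambda'$, $h=\lfloor k/(2\ell)\rfloor$, and $s$ of order $S/\Lambda'$. This gives the upper bound in

$$\frac{c_0}{2}\,\frac{\omega(C_0kS)}{\sqrt k}\ \le\ \inf\mathbb E|\hat\sigma-\sigma|\ \le\ C\,\frac{\omega(ckS/\Lambda'^2)}{\sqrt k}+\delta, \tag{26}$$

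where the infimum is over receivers (7). In effect, a receiver can remove the error due to about $kS$ inlinks. On the remaining inlinks it cannot improve on the order of the SA error.

## V. EXAMPLES

*Example 1 (equal weights):* Let $w_i=1$. Recursion (3) alone, applied to the received signs, uses one accumulator of $O(\ln(2dk))$ bits and has expected error at most $C\sqrt{d/k}$. If $S\le d/(2C_0k)$, Theorem 4.1 shows that every receiver has expected error at least $c\sqrt{d/k}$. Raising the memory from one accumulator to this level thus gains at most a constant factor over SA.

The same bound applies to average consensus on a known bidirectional star, with leaf-to-center channels as in A1 and updates as in A2. Suppose the center guarantees expected error at most $C_1e^{-c_1k}$ for inputs $\pm1$, with $C_1,c_1$ independent of $d$. Taking $k=\lceil c_1^{-1}\ln d\rceil$ shows that it needs $\Omega(d/\ln d)$ bits. For such a guarantee, storage nearly proportional to the number of neighbors, as used in [8], [9], is unavoidable.

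*Example 2 (power-law weights):* Let $w_j=j^{-\theta}$ for a fixed $\theta>1/2$. Then $\omega(N)$ is of order $N^{1/2-\theta}$ for $1\le N\le d/2$. Suppose $k,S\ge C\ln d$ and $2C_0kS\le d$, with $C$ now depending also on $\theta$. By (26) with $\delta=d^{-\theta}$, the optimal expected error is

$$k^{-\theta}S^{1/2-\theta},$$

up to powers of $\ln d$. In this range, the optimal convergence exponent equals the decay exponent of the contributions.

## VI. CONCLUSIONS

Under A1 and A2, with fixed damping factor and channel and at least logarithmic memory, the number of rounds needed for distributed PageRank has been determined up to logarithmic factors. While $kS$ is below a constant multiple of the largest in-degree, no algorithm has worst-case error of smaller order than $1/(k\sqrt S)$. Selection combined with SA nearly attains this rate.

The result is a finite-horizon, worst-case statement, and it does not give the optimal dependence on $\alpha$ or $R$. The logarithmic gap remains open. The proof also does not determine the optimal rate with immediate but lossy acknowledgments, or with unknown loss rates that vary between links.

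## REFERENCES

[1] S. Brin and L. Page, "The anatomy of a large-scale hypertextual Web search engine," *Comput. Netw. ISDN Syst.*, vol. 30, 1998.

[2] H. Ishii and R. Tempo, "Distributed randomized algorithms for the PageRank computation," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[3] W. Zhao, H.-F. Chen, and H.-T. Fang, "Convergence of distributed randomized PageRank algorithms," arXiv:1305.3178.

[4] J. Lei and H.-F. Chen, "Distributed randomized PageRank algorithm based on stochastic approximation," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[5] K. You, R. Tempo, and L. Qiu, "Distributed algorithms for computation of centrality measures in complex networks," arXiv:1507.01694.

[6] A. Suzuki and H. Ishii, "Efficient PageRank computation via distributed algorithms with web clustering," arXiv:1907.09979.

[7] B. Gerencsér and J. M. Hendrickx, "Push sum with transmission failures," arXiv:1504.08193.

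[8] C. N. Hadjicostis, N. H. Vaidya, and A. D. Domínguez-García, "Robust distributed average consensus via exchange of running sums," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[9] N. Bof, R. Carli, and L. Schenato, "Average consensus with asynchronous updates and unreliable communication," *IFAC-PapersOnLine*, vol. 50, no. 1, 2017.

[10] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941.

[11] A. Chakrabarti and O. Regev, "An optimal lower bound on the communication complexity of Gap-Hamming-Distance," *SIAM J. Comput.*, vol. 41, 2012.

[12] D. P. Woodruff and Q. Zhang, "Tight bounds for distributed functional monitoring," in *Proc. STOC*, 2012.

[13] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," arXiv:1901.09100.

[14] P. Sawettamalya and H. Yu, "Gap-majority lemmas in communication complexity," arXiv:2607.07396.

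[15] J. I. Munro and M. S. Paterson, "Selection and sorting with limited storage," *Theoret. Comput. Sci.*, vol. 12, 1980.

[16] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," in *Proc. ICALP*, 2002.

[17] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[18] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, vol. 68, 2004.

[19] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[20] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

[21] R. Eldan and J. R. Lee, "Regularization under diffusion and anticoncentration of the information content," *Duke Math. J.*, vol. 167, 2018.
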